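\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\makeatletter
\def\paragraph{\@startsection{paragraph}{4}\z@{.5\linespacing}{-.5em}{\normalfont\bfseries}}
\makeatother

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\Err}{\mathrm{Err}}

\title[Competing with All Comparators in Offline RL]{On Competing with All Comparators in Offline Reinforcement Learning: Exact Rates for Regularization and Posterior Sampling}
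\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether regularized optimization (RO) and posterior sampling (PS) can replace version spaces (VS) in offline reinforcement learning. Nguyen-Tang and Arora showed that all three attain sub-optimality of order $\sqrt{Cd/K}$, where $K$ is the number of episodes, $d$ measures the size of the hypothesis classes, and $C$ is the data diversity of the comparator. For RO and PS, this bound uses a regularization weight chosen from $C$. We determine what is possible when $C$ is unknown. For each fixed $J$, the best guarantee that $J$ runs of RO or PS can give against all comparators in one-step problems is of order
\[
\sqrt C\,(d/K)^{J/(2J+1)},
\]
whereas one run of VS attains the exponent $1/2$. The lower bound holds at every horizon, for all priors, temperatures and monotone pessimism terms, and even if an oracle selects the best run. In particular, the cube-root rate of the original analysis of RO is optimal for one run, and matching VS up to polylogarithmic factors takes $\Theta(\ln K/\ln\ln K)$ runs when $d\le\sqrt K$. For one run, we also show that the two terms in the bound of Nguyen-Tang and Arora cannot both be improved, even with an arbitrary per-sample loss.
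\end{abstract}

\maketitle

\section{Introduction}

An offline reinforcement learning (RL) agent does not choose its data, and it seldom knows which policies the data can support. A useful guarantee must therefore hold against every comparator policy at once, with an error that grows as the comparator becomes less well covered. Pessimism over a version space (VS) gives such a guarantee \citep{xie,zanette}, but it requires a constrained search over the value class.

Two alternatives avoid this search. Regularized optimization (RO) replaces the constraint by a penalty \citep{xie,cheng}. Posterior sampling (PS) draws a value function from a posterior that is tilted toward low values \citep{nta}, reversing the optimistic tilt of \citet{zhang} and \citet{dann}. The original analysis of RO gave the rate $K^{-1/3}$. \citet{nta} placed VS, RO and PS in one actor-critic framework, called GOPO, and bounded the sub-optimality of each against a comparator $\pi$ by
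\begin{equation}\label{eq:source}
\frac d\lambda+\frac{\lambda\,\cC(\pi)}K+\text{optimization error},
\end{equation}
up to horizon and range factors. Here $\cC(\pi)$ is their data diversity and $d$ is a log-covering number. Minimizing over $\lambda$ gives $\sqrt{\cC(\pi)d/K}$ in all three cases, which suggests that the methods are statistically interchangeable.

However, $\lambda$ plays two different roles in \eqref{eq:source}. For VS it appears only in the proof, and it can be optimized separately for each comparator. For RO and PS it is an input, and its best value depends on $\cC(\pi)$. One might hope to remove this dependence with a better prior, a hyperprior on $\lambda$, a different loss, or a few trial values of $\lambda$. We show that none of these suffices. Our contributions, summarized in Table~\ref{tab}, are as follows. (I) With $J$ runs of RO or PS, the exact exponent for competing with all comparators is $J/(2J+1)$. (II) For one run, the trade-off \eqref{eq:source} is optimal at every $\lambda$ in its nontrivial range, among all critics that add up a loss over the samples.

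\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Algorithms} & \textbf{Sub-optimality} & \textbf{Uses $C$}\\ \hline
VS \citep{xie,nta} & $O(\sqrt C\,(d/K)^{1/2})$ & no\\ \hline
RO \citep{xie} & $O(\sqrt C\,(d/K)^{1/3})$ & no\\ \hline
RO, PS \citep{nta} & $O(\sqrt C\,(d/K)^{1/2})$ & yes\\ \hline
$J$ runs of RO or PS, best priors (Theorems~\ref{thm:many}, \ref{thm:upper}) & $\Theta(\sqrt C\,(d/K)^{J/(2J+1)})$ & no\\ \hline
One run, best prior and loss (Theorems~\ref{thm:one}, \ref{thm:upper}) & $\Theta(\sqrt C\,(d/K)^{1/3})$ & no\\ \hline
\end{tabular}
\vspace{6pt}
\caption{Guarantees against a comparator with coverage $C\ge1$, omitting horizon factors and optimization error. The last two rows are our results. There, $J$ is fixed and $\Theta$ refers to the best coefficient of $\sqrt C$ that is valid for all $C$.}
\label{tab}
\end{table}

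\paragraph{Overview of Techniques.}
The usual testing arguments cannot prove these lower bounds, because VS solves the hard instances at the faster rate. We instead derive inconsistent requirements on the prior. First, we construct classes on which a no-regret actor can succeed only if the critic often returns the true function. This reduces the actor-critic dynamics to inequalities between fixed weights, one weight per hypothesis.

Second, we arrange the hypotheses on a ladder, where the data generated by each rung are fit better by the rung above. Success on the ladder forces the weights to decay geometrically with height. The critic then needs a great deal of evidence to accept a hypothesis above the ladder, so it fails when that hypothesis is true but thinly covered. This chain of inequalities resembles the two-envelope paradox \citep{nalebuff}. Finally, we nest ladders at $J$ scales and find $J+1$ instances that must be solved by distinct runs.

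\section{Background and problem formulation}

\subsection{Decision process and function class}
We work with one-step Markov decision processes that have a fixed initial state. There is a finite action set $\cA$ and a finite class $\cF\subset[-1,1]^{\cA}$. Action $a$ yields a reward in $[-1,1]$ with mean $f^\star(a)$, for an unknown $f^\star\in\cF$. A policy is a distribution on $\cA$, and we write $f(\pi)=\E_{a\sim\pi}f(a)$ and
\[
\Sub_\pi(\hat\pi)=f^\star(\pi)-f^\star(\hat\pi).
\]
We omit the subscript when $\pi$ is an optimal action $a^\star$.

Our lower bounds extend to every horizon by appending stages with zero reward and value class $\{0\}$. The realizability and Bellman closedness assumptions of \citet{nta} then hold exactly, and their critics reduce to those in Section~\ref{sec:alg}.

\subsection{Offline data and data diversity}
An \emph{instance} consists of the reward distributions and a behavior policy $\mu$. The dataset $\cD=\{(a_k,r_k)\}_{k\in[K]}$ contains $K\ge2$ independent samples with $a_k\sim\mu$. Let $\hat L(f)=\sum_k(f(a_k)-r_k)^2$ and $\|f\|_\mu^2=\E_{a\sim\mu}f(a)^2$.

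\begin{defn}[Data diversity, \citealp{nta}]
$\cC(\pi)$ is the infimum of all $C\ge0$ such that $(f(\pi)-g(\pi))^2\le C\|f-g\|_\mu^2$ for all $f,g\in\cF$.
\end{defn}

We have set the additive slack in their definition to zero. A positive slack only decreases the coefficient, so our lower bounds cover it too. For a single action, $\cC(a)$ is at most the concentrability coefficient $1/\mu(a)$.

\section{Algorithms}\label{sec:alg}

A \emph{run} consists of a fixed number $T$ of rounds. In round $t$, an actor chooses $\pi^t$ from the data and the earlier rounds. A critic then draws $f^t$ from a distribution $q(\cdot\mid\cD,\pi^t)$ on $\cF$. The output is $\hat\pi=T^{-1}\sum_t\pi^t$. The actor's regret and the total error of the run are
\[
\zeta=\max\Big\{0,\ \max_{a\in\cA}\frac1T\sum_{t=1}^T\big(f^t(a)-f^t(\pi^t)\big)\Big\},
\qquad \Err=\Sub(\hat\pi)+\zeta .
\]
Lower bounds on $\Err$ apply to every no-regret actor. The \emph{GOPO actor} starts from the uniform policy and sets $\pi^{t+1}(a)\propto\pi^t(a)e^{\eta f^t(a)}$, with $\eta=\sqrt{\ln|\cA|/(4(e-2)T)}$. On every sequence of critic outputs it satisfies
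\begin{equation}\label{eq:hedge}
\zeta\le\min\{2,\zeta_{opt}\},\qquad \zeta_{opt}:=4\sqrt{\ln|\cA|/T}.
\end{equation}
This is Lemma~A.6 of \citet{nta} when $T\ge\ln|\cA|/(e-2)$. For smaller $T$ it follows from $\zeta\le2$.

\begin{defn}[Additive critic]\label{def:critic}
An additive critic is specified, before the data are drawn, by a loss $\ell:\cA\times[-1,1]^2\to\R$ and nonincreasing functions $w_f:\R\to[0,\infty)$, $f\in\cF$, with $w_f(1)>0$ for some $f$. Its score is
\[
\Psi(f\mid\cD,\pi)=w_f\big(f(\pi)\big)\,e^{-L(f)},\qquad L(f)=\sum_{k=1}^K\ell\big(a_k,f(a_k),r_k\big).
\]
It either samples $f$ with probability proportional to $\Psi$, or returns a uniformly random maximizer of $\Psi$. It is a \emph{least-squares critic} if $\ell(a,u,r)=\gamma(u-r)^2$ for some $\gamma\ge0$.
\end{defn}

The functions $w_f$ and $\ell$ may depend arbitrarily on $\cF$ and $K$.

\paragraph{Regularized optimization.}
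The critic ROC of \citet{nta} minimizes $\lambda f(\pi)+\hat L(f)$. It is the maximizing critic with $w_f(v)=e^{-\lambda v}$ and $\gamma=1$. The relative pessimism of ATAC \citep{cheng} is also additive, since it adds a multiple of $-u$ to the loss.

\paragraph{Posterior sampling.}
The critic PSC of \citet{nta} is the sampling least-squares critic with $w_f(v)=p_0(f)e^{-\lambda v}$, where $p_0$ is a prior. Definition~\ref{def:critic} also allows any mixture of these weights over $\lambda\ge0$, and any other likelihood with a finite per-sample loss.

\paragraph{Version spaces.}
Let $\cL(f)=\hat L(f)-\min_{g\in\cF}\hat L(g)$. The critic VSC minimizes $f(\pi)$ subject to $\cL(f)\le\beta$. It thresholds the total loss, and so falls outside Definition~\ref{def:critic}.

\section{Main results}

Throughout, $c>0$ is a small absolute constant and $c_1$ is a large one.

\subsection{Lower bounds}

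\begin{theorem}[Lower bound for $J$ runs]\label{thm:many}
Let $J\ge1$, $d\ge c_1\ln K$ and $K/d\ge(c_1J)^{2J+1}$. There is a class with $\ln|\cF|\le d$ and $\ln|\cA|\le3d$ for which the following holds. For any $J$ runs with least-squares critics, there is an instance with $C:=1/\mu(a^\star)\in[2,\infty)$ on which, with probability at least $1/2$,
\[
\min_{j\in[J]}\Err_j\ \ge\ \frac c{\sqrt J}\,\sqrt C\,\Big(\frac dK\Big)^{J/(2J+1)} .
\]
If the runs use the GOPO actor, with any numbers of rounds, the same bound holds for $\min_j\Sub(\hat\pi_j)$.
\end{theorem}

Since the theorem bounds the best of the $J$ runs, it covers every rule for choosing among them. For one run we can allow any loss and obtain the whole trade-off.

\begin{theorem}[Lower bound for one run]\label{thm:one}
Let $d\ge c_1\ln K$, $C\ge2$ and $\lambda>0$ satisfy $d/\lambda\le\lambda C/K\le1$. There is a class with $\ln|\cF|\le d$, $\ln|\cA|\le3d$ and $\dim\operatorname{span}\cF=O(d)$ such that every run with an additive critic satisfies at least one of the following:
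\begin{enumerate}
\item[(i)] $\E[\Err]\ge c\,d/\lambda$ on some instance with $\cC(a^\star)\le2$;
\item[(ii)] $\E[\Err]\ge c\,\lambda C/K$ on some instance with $\cC(a^\star)\le C$.
\end{enumerate}
The rewards in these instances are $\pm1$-valued. For the GOPO actor, with any number of rounds, the same statement holds for $\Sub(\hat\pi)$.
\end{theorem}

Taking $C=(K/d)^{2/3}$ and $\lambda=K/C$ shows that the coefficient $(d/K)^{1/3}$ in Table~\ref{tab} cannot be improved by any additive critic.

\subsection{Matching guarantees}
Fix $\delta\in(0,1)$ and set
\[
\beta=4\ln(|\cF|JT/\delta),\qquad \lambda_j=\beta\,(K/\beta)^{j/(2J+1)}\quad(j\in[J]).
\]
Run $j$ uses the GOPO actor and the weight $\lambda_j$. Its critic is either ROC, or PSC with the uniform prior and $\gamma=1$. We return the output $\hat\pi$ of the run with the largest value of
\[
\Gamma_j=\frac1T\sum_{t=1}^T\Big[f_j^t(\pi_j^t)+\frac{\cL(f_j^t)-2\beta}{\lambda_j}\Big].
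\]

\begin{theorem}[Guarantee for $J$ runs]\label{thm:upper}
With probability at least $1-2\delta$, for all policies $\pi$,
\[
\Sub_\pi(\hat\pi)\le4\sqrt{\max\{1,\cC(\pi)\}}\,\Big(\frac\beta K\Big)^{J/(2J+1)}+\zeta_{opt}.
\]
With the same probability, the output of one run of the GOPO actor with VSC has sub-optimality at most $\sqrt{8\,\cC(\pi)\beta/K}+\zeta_{opt}$ against all $\pi$.
\end{theorem}

We now combine the two directions. Let $\varepsilon_J(d,K)$ be the infimum of all $\varepsilon$ with the following property. For every class with $\ln|\cF|\le d$ and $\ln|\cA|\le3d$, there are $J$ runs of the GOPO actor with least-squares critics, and a rule for selecting one output $\hat\pi$, such that
\[
\E[\Sub_\pi(\hat\pi)]\le\varepsilon\sqrt{\max\{1,\cC(\pi)\}}\qquad\text{for all instances and all }\pi .
\]

\begin{prop}[The exact rate]\label{prop:rate}
Under the conditions of Theorem~\ref{thm:many},
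\[
\frac c{\sqrt J}\Big(\frac dK\Big)^{J/(2J+1)}\le\varepsilon_J(d,K)\le c_1\Big(\frac dK\Big)^{J/(2J+1)}.
\]
\end{prop}

We draw three consequences.

\paragraph{(I) VS is polynomially better than RO and PS.}
One, two and three runs give the exponents $1/3$, $2/5$ and $3/7$. No fixed number of runs reaches $1/2$. The separation holds even when the comparator is an optimal action and coverage is measured by concentrability.

\paragraph{(II) The cost of tuning.}
Up to a factor $O(\sqrt J)$, the loss relative to VS is $(K/d)^{1/(4J+2)}$. For $c_1\ln K\le d\le\sqrt K$, this loss can be made polylogarithmic in $K$ if and only if $J=\Omega(\ln K/\ln\ln K)$.

\paragraph{(III) The exponential tilt is already optimal.}
For fixed $J$, the uniform prior with the tilt $e^{-\lambda f(\pi)}$ attains the lower bound. Other priors and monotone tilts gain at most a constant factor in the worst case.

\subsection{Extended discussion}

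\paragraph{Compared with \citet{nta}.}
Our results are consistent with \eqref{eq:source} and show that it is tight. What they rule out is a choice of inputs for which ROC or PSC attains the optimized bound against all comparators. The complexity in their bounds also includes the log-covering number of the softmax policies, and this term does not explain the gap. In Theorem~\ref{thm:one}, the logits of these policies lie in a sup-norm ball of radius $T$ in a space of dimension $O(d)$. Their log-covering number at scale $1/K$ is thus $O(d\ln(KT))$. We make no such claim for the class in Theorem~\ref{thm:many}, which should be compared with Theorem~\ref{thm:upper}.

\paragraph{Compared with \citet{zhu}.}
The closest earlier lower bound that we know of is due to \citet{zhu}. They give an instance on which ATAC, with its prescribed regularization weight, misses the rate $K^{-1/2}$. That leaves open other weights, priors and losses, as well as selection among several runs. Their own algorithm uses a maximum over a class of importance weights, which is not an additive loss.

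\paragraph{Compared with adaptivity results for confidence sets.}
\citet{xiao}, \citet{rashidinejad} and \citet{li} study the optimality of confidence-set pessimism across coverage levels. Our results identify a standard family of algorithms that lacks this adaptivity. Searching a geometric grid, as in Theorem~\ref{thm:upper}, is a classical device \citep{lepski}, and our analysis of each run in that theorem follows \citet{xie} and \citet{nta}. The lower bounds are the main contribution. They are related in spirit to the example of \citet{robins}, in which likelihood-based methods suffer from ignoring the sampling design.

\paragraph{Scope.}
The lower bounds concern critics that are supported on the given class and fixed in advance. They do not cover a prior built from $\mu$, or a weight chosen from a continuum after seeing the data. We have not determined the dependence on the horizon, and a factor $\sqrt J$ remains in Proposition~\ref{prop:rate}.

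\section{Conclusion}
RO and PS match VS when the coverage of the comparator is known. When it is unknown, $J$ runs attain the exponent $J/(2J+1)$ and no better, whatever priors they use. The cube-root rate of regularized pessimism is the first member of this sequence, and it is the true cost of using one critic for all comparators.

\appendix

\section{Preparation}

\subsection{Sharp classes}
Both lower bounds use classes with the following structure.

\begin{defn}
A class $\cF$ is \emph{sharp} with margins $s_g>0$ if every $g\in\cF$ has actions $a_g$ and $b_g$ such that, writing $R_g(\cdot)=g(a_g)-g(\cdot)$,
\begin{enumerate}
\item[(S1)] $R_g(a)\ge s_g$ for all $a\ne a_g$;
\item[(S2)] $g(b_g)=g(a_g)-s_g$, and $f(b_g)\ge f(a_g)+s_g$ for all $f\ne g$;
\item[(S3)] $f(a)-f(a_g)\le5R_g(a)$ for all $f\in\cF$ and $a\in\cA$.
\end{enumerate}
\end{defn}

Thus $a_g$ is optimal under $g$, while every other hypothesis prefers $b_g$ to $a_g$.

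\subsection{From a run to fixed weights}

\begin{lemma}\label{lem:weights}
Let $\cF$ be sharp, fix a run with an additive critic, and let $p>0$. For each $g\in\cF$, fix an instance with mean reward $g$ and a set $E_g$ of datasets. Let $G$ be a set of hypotheses $g$ for which, under that instance,
\[
\Pr\big(\cD\in E_g\text{ and }\Err\le s_g/80\big)\ge p .
\]
Then there are $n\ge1$ and $W:\cF\to[0,\infty)$, positive on $G$, such that each $g\in G$ has a dataset in $E_g$ on which
\begin{equation}\label{eq:weights}
W(g)\ \ge\ \frac p8\sum_{f\ne g}W(f)\,e^{n(L(g)-L(f))}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $g\in G$, and let $\varphi$ be the fraction of rounds with $f^t=g$. Comparing the actor with $b_g$ and using (S2) and (S3), we get
\[
\zeta\ge\frac1T\sum_t\Big[\big(f^t(b_g)-f^t(a_g)\big)-\big(f^t(\pi^t)-f^t(a_g)\big)\Big]
\ge s_g(1-2\varphi)-5R_g(\hat\pi).
\]
Suppose that $\Err\le s_g/80$. Then $\varphi\ge15/32$. Since $R_g\ge0$, at most $T/8$ rounds have $R_g(\pi^t)>s_g/10$. Hence at least $T/4$ rounds have both $f^t=g$ and $R_g(\pi^t)\le s_g/10$. Taking expectations gives
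\[
\frac1T\sum_t\E\Big[\mathbf 1\{\cD\in E_g,\ R_g(\pi^t)\le s_g/10\}\;q(g\mid\cD,\pi^t)\Big]\ge\frac p4 .
\]
So there are $\cD_g\in E_g$ and $\pi_g$ with $R_g(\pi_g)\le s_g/10$ and $q(g\mid\cD_g,\pi_g)\ge p/4$.

For a sampling critic, take $n=1$. For a maximizing critic, the distribution proportional to $\Psi^n$ converges to $q$ as $n\to\infty$, and there are only finitely many pairs $(\cD_g,\pi_g)$. In both cases, some $n\ge1$ satisfies
\begin{equation}\label{eq:power}
\Psi(g\mid\cD_g,\pi_g)^n\ge\frac p8\sum_{f\in\cF}\Psi(f\mid\cD_g,\pi_g)^n>0\qquad\text{for all }g\in G.
\end{equation}
Define $W(f)=w_f(f(a_f)-s_f/2)^n$. Since $g(\pi_g)\ge g(a_g)-s_g/2$, monotonicity gives $w_g(g(\pi_g))^n\le W(g)$.

Now let $f\ne g$. By (S2), $f(a_f)-f(a_g)\ge s_g$. In particular $a_g\ne a_f$, so (S1) also gives $f(a_f)-f(a_g)\ge s_f$. By (S3),
\[
f(\pi_g)\le f(a_g)+s_g/2\le f(a_f)-s_f/2 .
\]
Thus $w_f(f(\pi_g))^n\ge W(f)$. Substituting both bounds into \eqref{eq:power} proves the lemma.
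\end{proof}

\subsection{Removing the optimization error}

\begin{lemma}\label{lem:pad}
Let $\cF$ be a sharp class on $A_0\ge4$ actions, with $g(a_g)\ge-1/2$ and $s_g\le1/2$ for all $g$. Add $A_0^2-A_0$ actions whose reward is always $-1$. The enlarged class is sharp with the same margins, and every run of the GOPO actor on it satisfies $\Err\le129\,\Sub(\hat\pi)$.
\end{lemma}

\begin{proof}
Each new action has gap at least $1/2$ and the lowest possible value, so (S1)--(S3) persist. Let $A=A_0^2$. The update rule gives $\pi^t(a)\le e^{2\eta(t-1)}/A$ for every $a$. While $t-1\le\ln A/(8\eta)$, the original actions therefore have total probability at most $A^{-1/4}\le1/2$, and $\Sub(\pi^t)\ge1/4$. Since $\eta\le\sqrt{\ln A/T}$,
\[
\Sub(\hat\pi)\ge\frac14\min\Big\{1,\frac{\ln A}{8\eta T}\Big\}\ge\frac14\min\Big\{1,\frac18\sqrt{\frac{\ln A}T}\Big\}\ge\frac\zeta{128},
\]
where the last step uses \eqref{eq:hedge}.
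\end{proof}

We apply this enlargement to both constructions below. The behavior policies never play the new actions, so the arguments are unaffected. In both constructions $A_0\le4e^d$, and hence $\ln|\cA|\le3d$. It therefore suffices to prove the statements about $\Err$. Throughout, $m=\lfloor d/2\rfloor\ge d/3$.

\section{Proof of Theorem~\ref{thm:many}}

\subsection{The construction}
Set
\[
\rho=(K/d)^{1/(2J+1)},\qquad N=\lfloor\rho/5\rfloor,\qquad s_l=\frac{\rho^{\,l-J}}{5000\sqrt J}\quad(l=0,\dots,J).
\]
The assumptions give $\rho\ge c_1J$, so $J\le\ln K$ and $m\ge c_1J/3$. We will also use the identity
\begin{equation}\label{eq:Ks}
Ks_0^2=\frac{\rho d}{5000^2J}.
\end{equation}

\paragraph{Nested ladders.}
Take a complete $N$-ary tree whose root has height $J$ and whose leaves have height $0$. We assign a position $x_u\in\R$ to each node. The root has position $0$. The children of a node $u$ of height $l$ have positions
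\[
x_u-2s_l-5i\,s_{l-1},\qquad i=0,\dots,N-1 .
\]
Write $s_u=s_l$. Since $5Ns_{l-1}\le s_l$, induction on $l$ shows that the strict descendants of $u$ lie in $[x_u-3s_u,\,x_u-2s_u]$. The subtrees of two siblings of height $l$ are thus at distance at least $2s_l$. Consequently,
\[
|x_u-x_v|\ge2\max\{s_u,s_v\}\qquad\text{for all nodes }u\ne v .
\]

\paragraph{The class.}
A hypothesis is a pair $g=(u,z)$ of a node and a label $z\in\{\pm1\}^m$. It inherits the position $x_g=x_u$, the margin $s_g=s_u$ and the height of $u$. There are at most $2N^J\le K$ nodes, so $\ln|\cF|\le d$. Define $\Delta(g,g)=0$ and, for $f\ne g$,
\[
\Delta(f,g)=\begin{cases}|x_f-x_g|&\text{if $f$ and $g$ have different nodes},\\ 2s_g&\text{if they have the same node}.\end{cases}
\]
By the separation of the nodes, $\Delta$ is a metric, and $\Delta(f,g)\ge2\max\{s_f,s_g\}$ for $f\ne g$.

There are two \emph{decision actions} $a_g,b_g$ for each $g\in\cF$. There are also \emph{probes} $p_1,\dots,p_m$ and a null action $o$. The hypothesis $f=(v,y)$ takes the values
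\begin{align*}
f(a_g)&=x_f-\Delta(f,g), & f(p_i)&=-\tfrac12+\theta y_i,\quad\theta=\tfrac1{160},\\
f(b_g)&=x_f-|\Delta(f,g)-s_g|, & f(o)&=-\tfrac12 .
\end{align*}
In particular $g(a_g)=x_g$, and
\begin{equation}\label{eq:onesided}
f(a_g)-x_g=\begin{cases}0&\text{if }x_f>x_g,\\ -2(x_g-x_f)&\text{if }x_f<x_g.\end{cases}
\end{equation}

We check that the class is sharp. All decision actions have values in $[-6s_J,0]$, so (S1) and (S3) hold for the probes and for $o$. Condition (S2) is immediate. For $g'\ne g$, both $R_g(a_{g'})$ and $R_g(b_{g'})$ are at least $\Delta(g,g')/2\ge s_g$, which gives (S1). For (S3), the triangle inequality gives, for all $f$ and $g'$,
\begin{align*}
f(a_{g'})-f(a_g)&\le\Delta(g,g')=R_g(a_{g'}),\\
f(b_{g'})-f(a_g)&\le\Delta(g,g')+s_{g'}\le3|\Delta(g,g')-s_{g'}|=3R_g(b_{g'}).
\end{align*}
The last inequality holds because $\Delta(g,g')$ is either zero or at least $2s_{g'}$.

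\paragraph{The instances.}
For $g$ of height $l$, let $C_g=2\rho^{2l}$. The instance $I_g$ has mean reward $g$ and behavior policy
\[
\mu(a_g)=1/C_g,\qquad \mu(p_i)=1/K\quad(i\in[m]),
\]
with the remaining mass on $o$. A probe returns its mean plus $\xi/4$, where $\xi$ is a fair sign. All other rewards are deterministic. Note that $s_g=s_0\sqrt{C_g/2}$.

We say that a run \emph{solves} $g$ if $\Pr(\Err\le s_g/80)\ge1/(2J)$ under $I_g$. A node $v$ is \emph{dense} for a run if the run solves $(v,y)$ for at least $2^m/(2J)$ labels $y$.

We need two lemmas. The first shows that any large set of hypotheses at a higher position collectively fits the data better than the truth.

\begin{lemma}\label{lem:decoy}
Let $g\in\cF$, and let $Z\subseteq\{\pm1\}^m$ satisfy $|Z|\ge2^m/(2J)$. Under $I_g$, with probability at least $1-1/(4J)$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $f\in\cF$,
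\[
\hat L(g)-\hat L(f)\ge-\frac{2K}{C_g}\big(f(a_g)-x_g\big)^2-\frac m{50}.
\]
\item[(b)] For all nodes $v$ with $x_v>x_g$ and all $\gamma\ge0$,
\[
\sum_{y\in Z}\exp\Big(\gamma\big(\hat L(g)-\hat L((v,y))\big)\Big)\ge e^{(1+\gamma)m/6400}.
\]
\end{enumerate}
\end{lemma}

The second shows that success at one scale rules out widespread success at any finer scale.

\begin{lemma}\label{lem:exclusion}
Suppose that a run with a least-squares critic solves $\bar g$. Let $u$ be an internal node that is the node of $\bar g$ or one of its descendants. Then fewer than $N/J$ children of $u$ are dense for this run.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:many}}
Suppose that every hypothesis is solved by at least one of the $J$ runs. We construct hypotheses $g_J,\dots,g_0$, whose nodes form a path from the root to a leaf, and assign to each a different run that solves it.

Start with any $g_J$ at the root and any run that solves it. Suppose that $g_J,\dots,g_l$ have been chosen, with $l\ge1$. At most $J$ runs have been assigned. By Lemma~\ref{lem:exclusion}, each of them has fewer than $N/J$ dense nodes among the children of the node of $g_l$. Hence some child $v$ is dense for none of them. At $v$, these runs together solve fewer than $2^m/2$ hypotheses. Let $g_{l-1}$ be a hypothesis at $v$ that none of them solves, and assign to it a run that does solve it.

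This produces $J+1$ different runs, which is impossible. So some $g$ is solved by no run. By the union bound, with probability at least $1/2$ under $I_g$,
\[
\min_j\Err_j>\frac{s_g}{80}=\frac{\sqrt{C_g/2}}{80\cdot5000\sqrt J}\Big(\frac dK\Big)^{J/(2J+1)}.
\]
Since $a^\star=a_g$ and $\mu(a_g)=1/C_g$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:decoy}}
Let $z$ be the label of $g$. Let $n_0$ and $n_i$ be the numbers of samples of $a_g$ and $p_i$, and let $S_i$ be the sum of the noise signs on $p_i$. For $f=(v,y)$, expanding the squares gives
\begin{equation}\label{eq:expand}
\hat L(g)-\hat L(f)\ge-n_0\big(f(a_g)-x_g\big)^2+\frac\theta2\langle y-z,S\rangle-4\theta^2\sum_{i=1}^mn_i .
\end{equation}
Let $\sigma_i$ be the sign of $S_i$, chosen by an independent fair coin if $S_i=0$. Given the actions, the $S_i$ are independent and symmetric, so $\sigma$ is uniform on $\{\pm1\}^m$. We use four events.

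\begin{enumerate}
\item \emph{We have $n_0\le2K/C_g$ and $\sum_{i=1}^mn_i\le2m$.} Since $K/C_g\ge\rho d/2\ge m$, Chernoff's bound shows that this fails with probability at most $2e^{-m/3}$.

\item \emph{Every set of at most $\alpha m$ probes, where $\alpha=10^{-3}$, is sampled at most $m/40$ times in total.} There are at most $(e/\alpha)^{\alpha m}$ such sets. By the binomial tail bound, each fails with probability at most $(40e\alpha)^{m/40}$. The product is at most $e^{-m/25}$.

\item \emph{At least $m/8$ indices $i$ satisfy $n_i=1$ and $S_i=-z_i$.} Each index does so with probability $\omega=\frac12(1-1/K)^{K-1}\ge1/(2e)$. Two distinct indices do so with probability
\[
\tfrac14(1-1/K)(1-2/K)^{K-2}\le\omega^2K/(K-1).
\]
The count thus has variance at most $m\omega+m^2\omega^2/(K-1)\le m$. By Chebyshev's inequality, the event fails with probability at most $300/m$.

\item \emph{Some $y^\star\in Z$ is within Hamming distance $\alpha m$ of $\sigma$.} A uniform point of the cube has distance at least $t$ from $Z$ with probability at most $(2^m/|Z|)e^{-t^2/m}$ \citep[Proposition~2.1.1]{talagrand}. So this fails with probability at most $2Je^{-\alpha^2m}$.
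\end{enumerate}
Since $m\ge c_1J/3$, the failure probabilities sum to at most $1/(4J)$ when $c_1$ is large. Assume that all four events hold.

We have $|\langle y-z,S\rangle|\le2\sum_{i=1}^mn_i\le4m$ and $2\theta+8\theta^2\le1/50$. Thus \eqref{eq:expand} gives (a).

For (b), every term of $\langle\sigma-z,S\rangle$ is nonnegative, and the third event gives $\langle\sigma-z,S\rangle\ge m/4$. The second and fourth events give $\langle\sigma-y^\star,S\rangle\le m/20$. Hence $\langle y^\star-z,S\rangle\ge m/5$. If $x_v>x_g$, then \eqref{eq:onesided} and \eqref{eq:expand} yield
\[
\hat L(g)-\hat L((v,y^\star))\ge\frac{\theta m}{10}-8\theta^2m=\frac m{3200}.
\]
For $\gamma\ge1$, this one term proves (b). For $\gamma\le1$, part (a) and \eqref{eq:onesided} bound the sum from below by $2^me^{-m/50}/(2J)\ge e^{m/3200}$, which proves (b) again. \qed

\subsection{Proof of Lemma~\ref{lem:exclusion}}
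For each node $v$, let $Z_v$ be the set of labels $y$ such that the run solves $(v,y)$. For each $g$, let $E_g$ be the event of Lemma~\ref{lem:decoy} with $Z=Z_v$, where $v$ is the nearest dense sibling of the node of $g$ that has a larger position. If there is no such sibling, take $Z=\{\pm1\}^m$.

Apply Lemma~\ref{lem:weights} with $p=1/(4J)$ and with $G$ the set of solved hypotheses. We absorb the factor $n$ into $\gamma$. Each solved $g$ then has a dataset in $E_g$ on which
\begin{equation}\label{eq:w2}
W(g)\ge\frac1{32J}\sum_{f\ne g}W(f)\,e^{\gamma(\hat L(g)-\hat L(f))}.
\end{equation}
For large $c_1$ we have $\ln(32J)\le m/12800$.

Let $v_1,\dots,v_r$ be the dense children of $u$, in decreasing order of position. We may assume $r\ge1$. Put $W_i=\min_{y\in Z_{v_i}}W((v_i,y))>0$.

\paragraph{Step 1: From $\bar g$ to the top rung.}
The position of $\bar g$ exceeds $x_{v_1}$. Apply \eqref{eq:w2} to the hypothesis attaining $W_1$, and keep only the term $f=\bar g$. By \eqref{eq:onesided} and Lemma~\ref{lem:decoy}(a),
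\[
W_1\ge\frac1{32J}\,e^{-\gamma m/50}\,W(\bar g).
\]

\paragraph{Step 2: Down the ladder.}
For $2\le i\le r$, apply \eqref{eq:w2} to the hypothesis attaining $W_i$, and keep the solved hypotheses at $v_{i-1}$. By Lemma~\ref{lem:decoy}(b),
\[
W_i\ge\frac1{32J}\,e^{(1+\gamma)m/6400}\,W_{i-1}\ge e^{(1+\gamma)m/12800}\,W_{i-1}.
\]

\paragraph{Step 3: From the bottom rung back to $\bar g$.}
Let $f$ attain $W_r$. Its node is a strict descendant of the node of $\bar g$, so \eqref{eq:onesided} gives $|f(a_{\bar g})-x_{\bar g}|\le6s_{\bar g}$. Also $2s_{\bar g}^2/C_{\bar g}=s_0^2$. Applying \eqref{eq:w2} to $\bar g$ and using Lemma~\ref{lem:decoy}(a), we get
\[
W(\bar g)\ge\frac1{32J}\,e^{-\gamma(36Ks_0^2+m/50)}\,W_r .
\]

Multiply the inequalities from the three steps, cancel the positive weights and take logarithms. This gives
\[
(r-1)\frac{(1+\gamma)m}{12800}\le\gamma\Big(36Ks_0^2+\frac m{25}\Big)+2\ln(32J)\le(1+\gamma)\Big(36Ks_0^2+\frac m{25}\Big).
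\]
The factor $1+\gamma$ cancels. By \eqref{eq:Ks} and $d\le3m$,
\[
r\le513+\frac{12800\cdot36\cdot3}{5000^2}\cdot\frac\rho J\le513+\frac\rho{12J}<\frac\rho{6J}\le\frac NJ,
\]
where the last two inequalities use $\rho\ge c_1J$. \qed

\section{Proof of Theorem~\ref{thm:one}}

With an arbitrary loss, we control $L(g)-L(f)$ only where the two predictions coincide or form one fixed pair of values. We build a single ladder on which nothing more is needed.

\subsection{The construction}
Put $\epsilon=d/\lambda$ and $\epsilon'=\lambda C/K$, so that $\epsilon\le\epsilon'\le1$ and $\epsilon\epsilon'=dC/K$. In particular $d\le K/2$. Set
\[
N=\lceil\epsilon'/\epsilon\rceil,\qquad s^+=\frac{\epsilon'}{200},\qquad \tau=\frac{s^+}{2N+2}\ge\frac\epsilon{1600}.
\]

\paragraph{The class.}
The \emph{ladder hypotheses} are the pairs $(l,z)$ with level $l\in[2N+1]$ and label $z\in\{0,1\}^{2m}$. There is one further hypothesis $g^+$, of level $2N+2$. Write $l_f$ for the level of $f$. Since $2N+2\le8\epsilon'/\epsilon\le8K/(dC)\le K$, we have $\ln|\cF|\le m\ln4+\ln K\le d$.

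Let $D=\lceil16d\rceil$. Choose unit vectors $\phi_f\in\R^{2D}$ such that $|\langle\phi_f,\phi_g\rangle|\le1/2$ for $f\ne g$, and $\langle\phi_f,\phi_g\rangle=0$ when $l_f-l_g$ is odd. To obtain them, place independent normalized sign vectors in the first or second copy of $\R^D$, according to the parity of the level. By Hoeffding's inequality each pair fails with probability at most $2e^{-D/8}$, and there are fewer than $e^{2d}/2$ pairs.

The decision actions are $b$, $a^+$, and one action $a_g$ for each ladder hypothesis $g$. Their values are
\begin{gather*}
f(a_g)=\tau\big(l_f-1+\langle\phi_f,\phi_g\rangle\big),\qquad f(b)=\tau\big(l_f-\tfrac14\big),\\
g^+(a^+)=g^+(b)+s^+,\qquad f(a^+)=-s^+\quad(f\ne g^+).
\end{gather*}
There are two banks of probes $p_{\iota,i}$, with $\iota\in\{0,1\}$ and $i\in[m]$, and a null action $o$. Let $u_0=-3/4$ and $u_1=-1/2$. The hypothesis $(l,z)$ has value $u_1$ on $p_{\iota,i}$ if $l\equiv\iota\pmod2$ and $z_i=1$, and value $u_0$ otherwise. Thus the last $m$ bits of the label affect no probe. The hypothesis $g^+$ has value $u_1$ on every probe. All hypotheses have value $u_0$ on $o$.

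Each $f$ is a fixed linear function of $(1,l_f,\phi_f,\mathbf 1\{f=g^+\})$ and its $2m$ probe values. Hence $\dim\operatorname{span}\cF\le2D+2m+3=O(d)$, also after the enlargement in Lemma~\ref{lem:pad}.

We check that the class is sharp with $b_g=b$ for all $g$. The margin is $\tau/4$ for ladder hypotheses. For $g^+$, the margin is $s^+$ and $a_{g^+}=a^+$. Condition (S2) is immediate. Decision actions have values in $[-s^+,2s^+]$, so the probes and $o$ satisfy (S1) and (S3). The remaining cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
hypothesis $g$ & action $a$ & $R_g(a)$ & $\max_f\,(f(a)-f(a_g))$\\ \hline
ladder & $a_{g'}$, for ladder $g'\ne g$ & $\ge\tau/2$ & $\le3\tau/2$\\
ladder & $b$ & $=\tau/4$ & $\le5\tau/4$\\
ladder & $a^+$ & $\ge s^+$ & $\le3s^+$\\
$g^+$ & any decision action $\ne a^+$ & $\ge s^+$ & $\le3s^+$
\end{tabular}
\end{center}

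\paragraph{The instances.}
In $I_g$, rewards are $\pm1$-valued with mean $g$, and any mass of $\mu$ not specified below is placed on $o$.
\begin{itemize}
\item If $g$ has level $l\le2N$, then $\mu(a_g)=1/2$, and each probe in bank $(l+1)\bmod2$ has mass $1/K$.
\item If $g$ has level $2N+1$, then $\mu(a_g)=1/2$, and no probe is played.
\item If $g=g^+$, then each of the $2m$ probes has mass $\nu=144(s^+)^2/(mC)$. Their total mass is less than one.
\end{itemize}
In the first two cases, $\cC(a^\star)\le2$. In the third, all ladder hypotheses agree at $a^\star=a^+$. Each ladder hypothesis $f$ differs from $g^+$ by at most $3s^+$ at $a^+$, and by $1/4$ on a whole bank of probes. Thus $\|f-g^+\|_\mu^2\ge m\nu/16$, which gives $\cC(a^+)\le C$. Finally, since $K\epsilon'/C=d/\epsilon$,
\begin{equation}\label{eq:nu}
2K\nu=\frac{288}{200^2}\cdot\frac dm\cdot\frac{\epsilon'}\epsilon\le\frac N{44}.
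\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}
It suffices to find $g$ with $\E[\Err]>s_g/8000$ under $I_g$. A ladder hypothesis then gives (i), and $g^+$ gives (ii). Suppose that there is no such $g$. By Markov's inequality, $\Pr(\Err>s_g/80)\le1/100$ under every $I_g$.

\paragraph{Step 1: Events.}
For a probe $a$, define
\[
\chi_a(r)=\ell(a,u_0,r)-\ell(a,u_1,r),\qquad
\kappa_a=\max\{0,\chi_a(1),\chi_a(-1)\},\qquad
X_a=\sum_{k:\,a_k=a}\chi_a(r_k).
\]
Let $B_l$ denote bank $l\bmod2$. Put $\kappa(l)=\sum_{a\in B_l}\kappa_a$ and $\kappa=\kappa(0)+\kappa(1)$.

For $g$ of level $l\le2N$, let
\[
E_g=\Big\{\sum_{a\in B_{l+1}}\max\{X_a,0\}\ge\kappa(l+1)/44\Big\}.
\]
Each $a\in B_{l+1}$ is sampled exactly once, with a reward that maximizes $\chi_a$, with probability at least $1/(8e)\ge1/22$. In that case $\max\{X_a,0\}=\kappa_a$. The sum of $\kappa_a$ over these probes lies in $[0,\kappa(l+1)]$ and has mean at least $\kappa(l+1)/22$. Therefore $\Pr(E_g)\ge1/44$.

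For $g$ of level $2N+1$, let $E_g$ contain all datasets. For $g^+$, let $E_{g^+}=\{\sum_aX_a\le2K\nu\kappa\}$, where the sum is over all probes. This sum is bounded by the sum of $\kappa_{a_k}$ over all probe samples, which is nonnegative and has mean $K\nu\kappa$. So $\Pr(E_{g^+})\ge1/2$.

We restrict each $E_g$ to datasets that have positive probability under $I_g$. Lemma~\ref{lem:weights} now applies with $G=\cF$ and $p=1/100$. Let $W_l>0$ be the minimum of $W$ on level $l$.

\paragraph{Step 2: Down the ladder.}
A hypothesis $g$ of level $2N+1$ agrees with $g^+$ on $a_g$ and $o$. Thus $L(g)=L(g^+)$ under $I_g$, and \eqref{eq:weights} gives
\[
W_{2N+1}\ge W(g^+)/800 .
\]
Now let $g$ have level $l\le2N$. Every $f=(l+1,y)$ agrees with $g$ on $a_g$ and $o$, and $g$ equals $u_0$ on $B_{l+1}$. Under $I_g$, the difference $L(g)-L(f)$ is therefore the sum of $X_a$ over the probes $a\in B_{l+1}$ with $f(a)=u_1$. On $E_g$,
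\[
\sum_{y\in\{0,1\}^{2m}}e^{n(L(g)-L((l+1,y)))}=2^m\prod_{a\in B_{l+1}}\big(1+e^{nX_a}\big)\ge2^me^{n\kappa(l+1)/44}.
\]
By \eqref{eq:weights},
\[
W_l\ge\frac{2^m}{800}\,e^{n\kappa(l+1)/44}\,W_{l+1}\qquad(l=1,\dots,2N).
\]

\paragraph{Step 3: Back to the top.}
The hypothesis $f=(1,\mathbf 0)$ equals $u_0$ on all probes. Under $I_{g^+}$, we thus have $L(f)-L(g^+)=\sum_aX_a$. By \eqref{eq:weights},
\[
W(g^+)\ge\frac1{800}\,e^{-2nK\nu\kappa}\,W_1 .
\]
Each bank occurs $N$ times in Step~2. Multiplying all the inequalities and using \eqref{eq:nu}, we obtain
\[
1\ge\frac{2^{2Nm}}{800^{2N+2}}\exp\Big(n\kappa\Big(\frac N{44}-2K\nu\Big)\Big)\ge\Big(\frac{2^m}{800^2}\Big)^{2N}.
\]
This is false once $m\ge20$, which holds for large $c_1$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Concentration.}
Fix $f\in\cF$. For one sample $(a,r)$, let $u=f(a)-f^\star(a)$ and $\xi=r-f^\star(a)$. The excess squared loss is $u^2-2u\xi$. By Hoeffding's lemma and $|u|\le2$,
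\[
\E\big[e^{-(u^2-2u\xi)/4}\mid a\big]\le e^{-u^2/8}\le1-u^2/16 .
\]
Hence $\E\exp(-(\hat L(f)-\hat L(f^\star))/4)\le\exp(-K\|f-f^\star\|_\mu^2/16)$. By Markov's inequality and the union bound, with probability at least $1-\delta$,
\[
\hat L(f)-\hat L(f^\star)\ge\frac K4\|f-f^\star\|_\mu^2-\beta\qquad\text{for all }f\in\cF .
\]
On this event,
\begin{equation}\label{eq:conc}
\cL(f^\star)\le\beta,\qquad \cL(f)\ge\frac K4\|f-f^\star\|_\mu^2-\beta\quad\text{for all }f\in\cF .
\end{equation}
A draw of PSC exceeds the minimum of $\lambda_jf(\pi_j^t)+\cL(f)$ by more than $\beta$ with probability at most $|\cF|e^{-\beta}\le\delta/(JT)$. ROC attains this minimum. So, with probability at least $1-2\delta$, we have \eqref{eq:conc} and
\begin{equation}\label{eq:near}
\lambda_jf_j^t(\pi_j^t)+\cL(f_j^t)\le\lambda_jf^\star(\pi_j^t)+2\beta\qquad\text{for all }j,t .
\end{equation}

\paragraph{Step 2: Selection.}
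By \eqref{eq:near}, $\Gamma_j\le f^\star(\hat\pi_j)$. Fix $\pi$ with $\cC(\pi)<\infty$. For any $f$, writing $x=\|f-f^\star\|_\mu$ and using \eqref{eq:conc}, we have
\[
f(\pi)+\frac{\cL(f)}{\lambda_j}\ge f^\star(\pi)-\sqrt{\cC(\pi)}\,x+\frac{Kx^2}{4\lambda_j}-\frac\beta{\lambda_j}
\ge f^\star(\pi)-\frac{\lambda_j\cC(\pi)}K-\frac\beta{\lambda_j}.
\]
With \eqref{eq:hedge}, this gives $\Gamma_j\ge f^\star(\pi)-\lambda_j\cC(\pi)/K-3\beta/\lambda_j-\zeta_{opt}$. Since $f^\star(\hat\pi)\ge\max_j\Gamma_j$,
\[
\Sub_\pi(\hat\pi)\le\min_{j\in[J]}\Big\{\frac{3\beta}{\lambda_j}+\frac{\lambda_j\cC(\pi)}K\Big\}+\zeta_{opt}.
\]

\paragraph{Step 3: The grid.}
Let $C=\max\{1,\cC(\pi)\}$ and $\rho=(K/\beta)^{1/(2J+1)}$. The claimed bound is $4\sqrt C\rho^{-J}+\zeta_{opt}$. If $\sqrt C\ge\rho^J$, it holds because the sub-optimality is at most $2$. Otherwise, some $j\in[J]$ satisfies $\rho^{J-j}\le\sqrt C\le\rho^{J-j+1}$. For this $j$,
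\[
\frac\beta{\lambda_j}=\rho^{-j}\le\sqrt C\rho^{-J},\qquad
\frac{\lambda_jC}K=C\rho^{\,j-2J-1}\le\sqrt C\rho^{-J}.
\]
This proves the first statement.

For VSC, \eqref{eq:conc} shows that $f^\star$ is feasible and that every feasible $f$ has $\|f-f^\star\|_\mu^2\le8\beta/K$. Thus $f^t(\pi^t)\le f^\star(\pi^t)$ and $f^t(\pi)\ge f^\star(\pi)-\sqrt{8\,\cC(\pi)\beta/K}$. Averaging over $t$ and using \eqref{eq:hedge} proves the second statement. \qed

\section{Proof of Proposition~\ref{prop:rate}}
In the instance given by Theorem~\ref{thm:many}, we have $\max\{1,\cC(a^\star)\}\le C$ and $\Sub\ge0$. Taking expectations gives the lower bound, after halving $c$.

For the upper bound, apply Theorem~\ref{thm:upper} with $T=K$ and $\delta=1/K$. Since $J\le\ln K\le d$, we have $\beta\le16d$. Also $\zeta_{opt}\le4\sqrt{3d/K}$, and the failure event contributes at most $4/K$. These last two terms are $O((d/K)^{J/(2J+1)})$, which completes the proof. \qed

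\end{document}
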